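# Stable Converse Duality for a Class of Nondifferentiable Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the second order Mond–Weir dual of a program with $C^2$ data whose objective contains a support function. The converse duality theorem of Yang and Yang for this model is corrected and extended to approximate solutions. For a consistent convex program, bounded families of $\varepsilon$-optimal dual points determine the primal solution with error $O(\varepsilon^{1/4})$. These points must satisfy second order generalized convexity, a sign condition and a uniform spanning condition. Singular Hessians are allowed under range and Slater conditions. The same estimate holds for nonconvex programs with a nonempty bounded solution set, if in addition the constraint blocks have uniformly definite Hessians and independent gradients, and generalized convexity holds at all dual feasible points. For $C^4$ data satisfying these additional conditions, the exact exponent is $1/4$ when there are fewer blocks than variables, and $1$ otherwise.

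**Key words:** *second order dual models, converse duality, error bounds, nondifferentiable programming, generalized convexity*

**Mathematics Subject Classification:** *90C30, 90C31, 90C46*

## 1 Introduction

In [14], Yang and Yang investigated duality for the problem

$$\text{(P)}\qquad \text{minimize}\quad \theta(x):=f(x)+s(x|C)\qquad\text{subject to}\quad x\in\mathbb R^n,\ g(x)\ge 0,$$

where $C\subset\mathbb R^n$ is nonempty, compact and convex, and $s(x|C)=\max\{x^Tw:w\in C\}$. We assume throughout that $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are of class $C^2$. We call (P) *convex* if $f$ and all $h_i:=-g_i$ are convex.

Second order duals originate with Mangasarian [7] and Mond [9]. Mond and Weir [10] introduced models in which some constraints, grouped into $r$ blocks, are kept out of the dual objective. Second order converse theorems in the manner of Huard [5] were given by Zhang and Mond [17] and by Husain, Rueda and Jabeen [6]. They were revised by Yang, Yang and Teo [15], Yang and Zhang [16], and Gulati and Agarwal [4]. These theorems concern exact dual solutions and rest on the Fritz John conditions of the dual, which involve third derivatives.

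The closest result is [14, Theorem 3.4]. It assumes a definiteness and sign condition (B1), linear independence (B2) of the rows of $r+1$ Hessians, and linear independence (B3) of the block gradients. However, (B2) cannot hold if $r\ge1$, and the theorem is false if $r=0$ (see Section 5).

In this paper we ask how close an *approximate* dual solution must be to a primal solution. We know of no earlier estimate of this kind for second order duals.

Our main result, Theorem 4.1, gives the error bound $O(\varepsilon^{1/4})$ on bounded sets of dual points that satisfy generalized convexity and uniform sign and regularity conditions. It applies when (P) is convex and consistent and, under stronger conditions, when (P) has a nonempty bounded solution set. In the convex case:

- neither problem is assumed to have an optimal solution;
- generalized convexity is needed only at the dual points considered;
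- a spanning condition replaces (B2) and (B3);
- all Hessians, including that of the Lagrangian, may be singular, subject to range and Slater conditions.

Theorem 4.2 determines the exact exponent for $C^4$ problems with definite block Hessians and independent block gradients.

Section 2 extends weak duality and bounds the dual value from below. Section 3 treats exact dual solutions, and Section 4 approximate ones.

## 2 Second Order Duality

Let $I_0,\dots,I_r$ be disjoint sets with union $M=\{1,\dots,m\}$. With a point $z=(u,y,w,p)$ we associate the functions

$$\phi_0(x)=f(x)+w^Tx+\sum_{i\in I_0}y_ih_i(x),\qquad \phi_\alpha(x)=\sum_{i\in I_\alpha}y_ih_i(x)\quad(1\le\alpha\le r),\qquad L=\sum_{\alpha=0}^r\phi_\alpha .$$

A block $\alpha\ge1$ is *null* if $y_i=0$ for all $i\in I_\alpha$. Put $H_\alpha=\nabla^2\phi_\alpha(u)$, $H=\nabla^2L(u)$ and

$$J_\alpha(q)=\phi_\alpha(u)-\tfrac12q^TH_\alpha q,\qquad D_\alpha(q)=\nabla\phi_\alpha+H_\alpha q .$$

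A gradient written without an argument is taken at $u$. The second order dual of [14] is

$$\begin{aligned}(\mathbf{GD_2})\qquad&\text{maximize}&&\Psi(z):=J_0(p)\\ &\text{subject to}&&\textstyle\sum_{\alpha=0}^rD_\alpha(p)=0,\\ &&&J_\alpha(p)\ge0\quad(1\le\alpha\le r),\qquad w\in C,\quad y\ge0.\end{aligned}$$

Let $v$ be the infimum of (P), $S$ its solution set, and $v_D$ the supremum of $(GD_2)$.

The next definition is the second order form, used in [14], of Preda's notions [11]. Here $F(x,u;\cdot)$ is sublinear and $d(x,u)$ is real valued.

**Definition 2.1.** A function $\phi$ is second order $(F,\rho)$-*quasiconvex* at $u$ if, for all $x,q\in\mathbb R^n$,

$$\phi(x)\le\phi(u)-\tfrac12q^T\nabla^2\phi(u)q\ \Longrightarrow\ F(x,u;\nabla\phi(u)+\nabla^2\phi(u)q)\le-\rho d^2(x,u).$$

It is second order $(F,\rho)$-*pseudoconvex* at $u$ if this implication holds with both inequalities strict.

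Fix $\bar t>1$, as close to $1$ as desired. A feasible point $z$ satisfies **condition (G)** if there are $F$, $d$ and $\rho_0,\dots,\rho_r$ with $\sum_\alpha\rho_\alpha\ge0$ such that, at $u$,

- $\phi_0$ is second order $(F,\rho_0)$-pseudoconvex;
- $t\phi_\alpha$ is second order $(F,\rho_\alpha)$-quasiconvex for $\alpha\ge1$ and $1/\bar t<t<\bar t$.

The case $t=1$ is the hypothesis of [14]. It implies the other cases if $\rho_\alpha=0$ for $\alpha\ge1$, or if it is imposed for all $y\ge0$.

We shall give each block its own direction, as is done for the objectives in [13]. An *admissible system* at $z$ consists of $q_0,\dots,q_r\in\mathbb R^n$ and $t_1,\dots,t_r\in(1/\bar t,\bar t)$ with

$$D_0(q_0)+\sum_{\alpha\ge1}t_\alpha D_\alpha(q_\alpha)=0.\tag{2.1}$$

The *trivial* system is $q_\alpha=p$, $t_\alpha=1$.

**Theorem 2.2 (Weak duality).** *Let $z$ be feasible for $(GD_2)$ and satisfy (G).*

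(a) *For every admissible system and every $x\in\mathbb R^n$, if $\phi_\alpha(x)\le J_\alpha(q_\alpha)$ for all $\alpha\ge1$, then $\phi_0(x)\ge J_0(q_0)$.*

(b) *If (P) is consistent, then $\Psi(z)\le v$ and $H_0\succeq0$.*

*Proof.* By (2.1), sublinearity and quasiconvexity,

$$F(x,u;D_0(q_0))\ge-\sum_{\alpha\ge1}F(x,u;t_\alpha D_\alpha(q_\alpha))\ge-\rho_0d^2(x,u).\tag{2.2}$$

Pseudoconvexity gives (a).

Now take the trivial system and a feasible point $x$ of (P). Then (a) gives $\Psi(z)\le\phi_0(x)\le\theta(x)$. If $e^TH_0e<0$, then $J_0(p\pm\tau e)>\phi_0(x)$ for large $\tau$. Hence $F(x,u;D_0(p)\pm\tau H_0e)<-\rho_0d^2(x,u)$, and averaging contradicts (2.2). □

Next we bound $v_D$ from below for convex programs. We use two classical results.

- A finite convex function that is bounded below on a nonempty set defined by finitely many affine inequalities has a Kuhn–Tucker vector [12, Theorem 28.2].
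- For a continuous convex–concave function on a product of two convex sets, one of them compact, $\inf\sup=\sup\inf$ [18].

The proof of the lemma also uses touching by a paraboloid, a device familiar from the theory of viscosity solutions [2]. Put $X=\{x:h_i(x)\le0,\ i\in I_0\}$.

**Lemma 2.3.** *Let $f$ and $h_i$, $i\in I_0$, be convex, and let $a=\inf_X\theta$ be finite. There are functions $L_k(x)=f(x)+w_k^Tx+\sum_{i\in I_0}y_i^kh_i(x)$, with $y^k\ge0$ and $w_k\in C$, and vectors $u_k,p_k$ such that*

$$\nabla L_k(u_k)+\nabla^2L_k(u_k)p_k=0,\qquad p_k^T\nabla^2L_k(u_k)p_k\to0,\qquad L_k(u_k)\to a,$$

*and $\ell_k(x):=L_k(u_k)+\nabla L_k(u_k)^T(x-u_k)\to a$ for every $x$.*

*Proof.* Choose a minimal $I\subset I_0$ with $\inf\{\theta(x):h_i(x)\le0,\ i\in I\}=a$. Let $N$ be the common kernel of all the matrices $\nabla^2f(x)$ and $\nabla^2h_i(x)$, for $x\in\mathbb R^n$ and $i\in I$. Along $N$ these functions are affine, with slopes independent of $x$. Let $\mathcal L$ be the convex family of those functions $f+w^T(\cdot)+\sum_{i\in I}y_ih_i$, with $y\ge0$ and $w\in C$, that are constant along $N$. We claim that

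$$\text{for every }x\text{ there is }L\in\mathcal L\text{ with }L(x)\ge a.\tag{2.3}$$

Suppose first that the constraints indexed by $I$ are consistent on $x+N$. They are affine there, so $\theta+\sum_Iy_ih_i\ge a$ on $x+N$ for some $y\ge0$. The minimax theorem and compactness of $C$ give $w\in C$ for which the corresponding $L$ is at least $a$ on $x+N$. Being affine there, $L$ is constant along $N$. In particular $\mathcal L\neq\emptyset$.

If these constraints are inconsistent on $x+N$, Farkas' lemma gives $y'\ge0$ such that $\sum_Iy_i'h_i$ is a positive constant on $x+N$. Adding a large multiple of this function to a member of $\mathcal L$ proves (2.3).

If some coefficient $y_i$ vanished throughout $\mathcal L$, then (2.3) would allow $i$ to be deleted from $I$. By averaging, there is therefore $L^1\in\mathcal L$ with $y_i>0$ for all $i\in I$.

Let $E=N^\perp$. If $E=\{0\}$, all members of $\mathcal L$ are constants not exceeding $a$, and (2.3) proves the lemma with $p_k=0$. Assume $E\ne\{0\}$.

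The gradients of $L^1$ lie in $E$, and their affine hull is $E$. Indeed, if $e^T\nabla L^1$ is constant, then $\nabla^2L^1(x)e=0$ for all $x$. Since the summands of this Hessian are positive semidefinite, $e\in N$. Thus the convex hull of finitely many gradients contains a ball of $E$, with center $\xi$ and radius $c>0$. The corresponding tangent inequalities show that $L^1(x)-\xi^Tx-c\|x\|$ is bounded below on $E$. Put $K=1+\|\xi\|/c$.

Let $\varepsilon>0$. Projecting an $\varepsilon$-minimizer of $\theta$ on $X$ onto $E$, we obtain $x_0\in E$ with $L(x_0)\le a+\varepsilon$ for all $L\in\mathcal L$. Choose $K_0$ such that

$$L^1(x)\ge\xi^T(x-x_0)+c\|x-x_0\|-K_0\qquad(x\in E).$$

Take $\lambda\in(0,1)$ so small that $(1-\lambda)(a-\varepsilon)-\lambda K_0\ge a-2\varepsilon$ and $\lambda(1+\|x_0\|)\le\varepsilon$. Let $B$ be the closed ball of $E$ with center $x_0$ and radius $R=8\varepsilon/(\lambda c)$. By (2.3) and the minimax theorem, some $L^2\in\mathcal L$ satisfies $L^2\ge a-\varepsilon$ on $B$. Set

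$$L=(1-\lambda)L^2+\lambda L^1,\qquad W(x)=L(x)-\lambda\xi^T(x-x_0)-\frac{\lambda c}{2R}\|x-x_0\|^2 .$$

On $B$ we have $W(x)\ge a-2\varepsilon+\frac12\lambda c\|x-x_0\|$. So $W\ge a+2\varepsilon>W(x_0)$ on the boundary of $B$ in $E$, and $W$ has an interior minimizer $u$. There,

$$\nabla L(u)=\lambda\xi+\frac{\lambda c}{R}(u-x_0),\qquad\|\nabla L(u)\|\le\lambda cK,\qquad\nabla^2L(u)\succeq\frac{\lambda c}{R}I\ \text{ on }E.$$

Hence $\nabla L(u)+\nabla^2L(u)p=0$ has a solution $p\in E$, and $p^T\nabla^2L(u)p\le\lambda cRK^2=8K^2\varepsilon$. The tangent $\ell$ of $L$ at $u$ satisfies

$$a-6\varepsilon\le W(u)-\tfrac12\lambda cR\le\ell(x_0)\le L(x_0)\le a+\varepsilon .$$

Finally, $|L(u)-\ell(x_0)|\le8K\varepsilon$ and $|\ell(x)-\ell(x_0)|\le cK\varepsilon(1+\|x\|)$. Since $c$ and $K$ do not depend on $\varepsilon$, it remains to let $\varepsilon\to0$. □

For $T\subset M\setminus I_0$ define

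$$v(T)=\lim_{\delta\downarrow0}\ \inf\{\theta(x):x\in X,\ h_i(x)\le\delta\ (i\in T)\},\qquad v_0=v(M\setminus I_0).$$

Thus $v_0\le v$ is a partial version of Duffin's subvalue [3].

**Theorem 2.4 (Dual value).** *If (P) is convex and consistent, then $v_D\ge v_0$, for every choice of the blocks $I_1,\dots,I_r$.*

*Proof.* We may assume $v_0>-\infty$. Let $\hat x$ be feasible for (P), and let $T$ be minimal with $v(T)=v_0$. For $\kappa>0$ put

$$\Theta=\kappa\sum_{i\in T}\max(h_i,0)^3,\qquad a_\kappa=\inf_X(\theta+\Theta).$$

The function $\Theta$ is convex and $C^2$, and $a_\kappa\le v_0$.

We first show that $a_\kappa\to v_0$. Given $b<v_0$, choose $\delta>0$ such that $\theta\ge b$ at all points of $X$ with $h_i\le\delta$ for $i\in T$. If $x\in X$ and $\eta=\max_Th_i(x)>\delta$, then convexity at $\hat x+(\delta/\eta)(x-\hat x)$ gives

$$\theta(x)\ge b-(\eta/\delta)(\theta(\hat x)-b).$$

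Also $\Theta(x)\ge\kappa\delta^2\eta$. So $a_\kappa\ge b$ for large $\kappa$.

Fix $\kappa$ so large that $a_\kappa$ is finite and exceeds $v(T')$ for every proper subset $T'$ of $T$. Apply Lemma 2.3 with $f+\Theta$ in place of $f$. Write $L_k=\psi_k+\Theta$ and $s_{ik}=\max(h_i(u_k),0)$.

The convex function $\psi_k+\sum_T3\kappa s_{ik}^2h_i$ has gradient $\nabla L_k(u_k)$ and value $L_k(u_k)+2\Theta(u_k)$ at $u_k$. Therefore

$$\theta(x)+\sum_{i\in T}3\kappa s_{ik}^2h_i(x)\ge\ell_k(x)+2\Theta(u_k)\qquad(x\in X).\tag{2.4}$$

Taking $x=\hat x$ shows that the $s_{ik}$ are bounded. Pass to a subsequence with $s_{ik}\to s_i$, and let $T'=\{i\in T:s_i>0\}$. The limit of (2.4) gives $v(T')\ge a_\kappa+2\kappa\sum s_i^3$. Hence

$$s_i>0\quad(i\in T),\qquad \kappa\sum_{i\in T}s_i^3\le\tfrac12(v_0-a_\kappa).\tag{2.5}$$

For $i\in T$ put $y_i^k=3\kappa s_{ik}^2+6\kappa s_{ik}\nabla h_i(u_k)^Tp_k$, and put $y_i^k=0$ for $i\notin I_0\cup T$. With all derivatives taken at $u_k$, set

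$$G_k=\nabla^2\psi_k+\sum_T3\kappa s_{ik}^2\nabla^2h_i,\qquad G_k'=\nabla^2\psi_k+\sum_Ty_i^k\nabla^2h_i .$$

The first two conclusions of Lemma 2.3 read

$$\nabla\psi_k+\sum_Ty_i^k\nabla h_i+G_kp_k=0,\qquad p_k^TG_kp_k+\sum_T6\kappa s_{ik}(\nabla h_i^Tp_k)^2\to0 .$$

Thus $y_i^k\to3\kappa s_i^2>0$ for $i\in T$, and $G_k'\succeq\frac12G_k\succeq0$ for large $k$. We can therefore solve $G_k'p_k'=G_kp_k$. The Cauchy–Schwarz inequality gives $p_k'^TG_k'p_k'\le2p_k^TG_kp_k\to0$. It follows that

$$h_i(u_k)-\tfrac12p_k'^T\nabla^2h_i(u_k)p_k'\to s_i>0\qquad(i\in T).$$

So $(u_k,y^k,w_k,p_k')$ is feasible for $(GD_2)$ for large $k$. Its objective value tends to $a_\kappa-\kappa\sum s_i^3$. By (2.5), this number tends to $v_0$ as $\kappa\to\infty$. □

## 3 Converse Duality

For a feasible point $z$ of $(GD_2)$ put

$$\beta_\alpha=p^TD_\alpha(p),\qquad A=[\nabla\phi_1,\dots,\nabla\phi_r],\qquad\Gamma=\sum_{\alpha\ge1}H_\alpha+AA^T.$$

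Then $\sum_{\alpha=0}^r\beta_\alpha=0$. We use two operations on the pairs $(q_\alpha,t_\alpha)$, $\alpha\ge1$.

*Rescaling.* Suppose $D_\alpha(p)=H_\alpha e$. For small $\sigma>0$, replace $(p,1)$ by $(p-\sigma e,\,1/(1-\sigma))$. This leaves $t_\alpha D_\alpha(q_\alpha)$ unchanged, and

$$J_\alpha(p-\sigma e)=J_\alpha(p)+\sigma\beta_\alpha-\tfrac12\sigma^2e^TH_\alpha e.\tag{3.1}$$

*Correction by a small vector $b$.* For every $\alpha\ge1$, replace $t_\alpha$ by $t_\alpha'=t_\alpha+b^T\nabla\phi_\alpha$ and $q_\alpha$ by $(t_\alpha q_\alpha+b)/t_\alpha'$. This adds $\Gamma b$ to the left side of (2.1).

Let $\mu>0$ and let $\hat x$ be feasible for (P). For convex programs our assumptions on $z$ are the following.

**(D1)** For each $\alpha\ge1$, either (a) $p^T\nabla\phi_\alpha\ge0$ and $\nabla\phi_\alpha=H_\alpha e_\alpha$ for some $e_\alpha$ with $\|e_\alpha\|\le1/\mu$, or (b) $H_\alpha p=0$ and $p^T\nabla\phi_\alpha=0$.

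**(D2)** $\Gamma\succeq\mu I$.

**(D3)** For each non-null block, either $H_\alpha\succeq\mu I$ or $\phi_\alpha(\hat x)\le-\mu$.

At a single point, (D2) holds for some $\mu$ exactly when the rows of $H_1,\dots,H_r$ and the block gradients together *span* $\mathbb R^n$. If $r\ge1$, and $H_\alpha\succ0$ and $p^T\nabla\phi_\alpha\ge0$ for all $\alpha\ge1$, then all three conditions hold for small $\mu$.

By Theorem 2.2(a), condition (G) implies the following property.

**(W)** For every admissible system and every $x$, if $\phi_\alpha(x)<J_\alpha(q_\alpha)$ for all non-null blocks, then $\phi_0(x)\ge J_0(q_0)$.

**Theorem 3.1 (Converse duality, convex case).** *Let (P) be convex, with a feasible point $\hat x$. Let $z=(u,y,w,p)$ be an optimal solution of $(GD_2)$ satisfying (D1)–(D3) and (G). Then $p=0$, $S=\{u\}$ and $v=v_D$. The same holds with (W) in place of (G).*

*Proof.* By Theorem 2.4 there are points $x_k$ with $h_i(x_k)\le1/k$ for all $i$ and $\limsup\theta(x_k)\le v_D$. Hence

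$$\limsup\phi_0(x_k)\le v_D,\qquad\limsup\phi_\alpha(x_k)\le0\quad(\alpha\ge1).\tag{3.2}$$

Apply (W) at $(1-\lambda)x_k+\lambda x$ and use convexity. For every admissible system, every $x$ and every $\lambda\in(0,1)$, we obtain

$$\lambda\phi_\alpha(x)<J_\alpha(q_\alpha)\text{ for all non-null blocks}\ \Longrightarrow\ J_0(q_0)\le(1-\lambda)v_D+\lambda\phi_0(x).\tag{3.3}$$

Suppose that $p\ne0$. Let $\mathcal A=\{\alpha\ge1:H_\alpha p\ne0\}$, and let $\mathcal B$ consist of the other non-null blocks. By (D1) and (D3),

$$\beta_\alpha>0\quad(\alpha\in\mathcal A),\qquad\qquad p^T\nabla\phi_\alpha=0,\quad\phi_\alpha(\hat x)<0\le\phi_\alpha(u)\quad(\alpha\in\mathcal B).$$

By (D2), $\mathcal A\ne\emptyset$. Starting from the trivial system, rescale the blocks in $\mathcal A$ with $e=e_\alpha+p$. For small $\sigma$, (3.1) gives an admissible system $\Sigma$ in which $J_\alpha(q_\alpha)>0$ for $\alpha\in\mathcal A$.

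We first show that $H_0p=0$. In $\Sigma$, replace $q_0=p$ by $(1-\tau)p$ and correct by $\tau\Gamma^{-1}H_0p$. For small $\tau>0$ the new system is admissible, and $J_\alpha(q_\alpha)>0$ still holds on $\mathcal A$. On $\mathcal B$ we have $H_\alpha p=0$, so $J_\alpha(q_\alpha)\ge-K\tau^2$ for a constant $K$. Thus (3.3) applies with $x=\hat x$ and $\lambda=K'\tau^2$, for a sufficiently large constant $K'$. It gives

$$v_D+(\tau-\tfrac12\tau^2)\,p^TH_0p\le v_D+O(\tau^2).$$

Hence $H_0p=0$. Consequently $\phi_0(u)=v_D$ and $p^T\nabla\phi_0=-\sum_{\mathcal A}\beta_\alpha<0$.

Put $e=p+\eta(\hat x-u)$, with $\eta>0$ so small that $e^T\nabla\phi_0<0$. For $\alpha\in\mathcal B$, convexity gives $e^T\nabla\phi_\alpha\le\eta(\phi_\alpha(\hat x)-\phi_\alpha(u))<0$. A short step from $u$ along $e$ therefore gives a point $x$ with

$$\phi_0(x)<v_D,\qquad\phi_\alpha(x)<\phi_\alpha(u)=J_\alpha(p)\quad(\alpha\in\mathcal B).$$

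For small $\lambda$, the premise of (3.3) holds for $\Sigma$ and this $x$. Its conclusion yields $v_D<v_D$. So $p=0$.

Now $\nabla L(u)=0$, so $L\ge L(u)=v_D+\sum_{\alpha\ge1}\phi_\alpha(u)$ everywhere. Each $\phi_\alpha(u)$, $\alpha\ge1$, is nonnegative, and (3.2) forces it to vanish. Consider

$$\Phi=\max\{\phi_0-v_D,\phi_1,\dots,\phi_r\}.$$

The entries have nonnegative sum. Hence $\Phi\ge0=\Phi(u)$, and $\Phi(x_k)\to0$. If $\Phi(u+e)=0$, all entries vanish on the segment $[u,u+e]$. Then $e^T\Gamma e=0$, so $e=0$.

A finite convex function with a unique minimizer has bounded level sets. Therefore $x_k\to u$, so $u$ is feasible and $v_D=\phi_0(u)\le\theta(u)\le v_D$. Any feasible $x$ with $\theta(x)\le v_D$ has $\Phi(x)\le0$ and thus equals $u$. □

For nonconvex programs we use a stronger condition.

**(E)** $r\ge1$ and $A^TA\succeq\mu I$, and for all $\alpha\ge1$ we have $H_\alpha\succeq\mu I$ and $p^T\nabla\phi_\alpha\ge0$.

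**Theorem 3.2 (Converse duality, nonconvex case).** *Suppose that $S$ is nonempty and bounded, and that (G) holds at every feasible point of $(GD_2)$. If an optimal solution $z=(u,y,w,p)$ of $(GD_2)$ satisfies (E), then $p=0$, $u\in S$ and $v=v_D$.*

*Proof.* We begin with the penalty argument of McShane [8]. Let $u_k$ minimize $\theta+k\sum_M\max(h_i,0)^2$ on a closed ball containing $S$ in its interior. All cluster points of $(u_k)$ lie in $S$. So $\theta(u_k)\to v$, and $u_k$ is an interior point for large $k$.

Put $y_i^k=2k\max(h_i(u_k),0)$. Stationarity gives $w_k\in C$ with $w_k^Tu_k=s(u_k|C)$ such that $(u_k,y^k,w_k,0)$ is feasible for $(GD_2)$. Its objective value is at least $\theta(u_k)$. With Theorem 2.2(b), this proves $v_D=v$.

Suppose that $p\neq0$, and take $\bar x\in S$. All $\beta_\alpha$, $\alpha\ge1$, are positive. Rescaling gives an admissible system $\Sigma$ with $q_0=p$ and $J_\alpha(q_\alpha)>0$ for all $\alpha\ge1$. Replace $q_0$ by $(1-\tau)p$ and correct by $\tau\Gamma^{-1}H_0p$. For small $\tau>0$, Theorem 2.2(a) gives

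$$v+(\tau-\tfrac12\tau^2)\,p^TH_0p\le\phi_0(\bar x)\le v.$$

Since $H_0\succeq0$, we obtain $H_0p=0$ and $\phi_0(u)=\phi_0(\bar x)=v$.

Theorem 2.2(a) for $\Sigma$ shows that $\phi_0\ge v$ near $\bar x$, so $\nabla\phi_0(\bar x)=0$. Let $\bar y$ equal $y$ on $I_0$ and $0$ elsewhere. Then $(\bar x,\bar y,w,0)$ is dual feasible and all its blocks are null. Theorem 2.2(a) at this point gives $\phi_0\ge v$ on $\mathbb R^n$. Hence $\nabla\phi_0(u)=0$ and $\beta_0=0$, contradicting $\sum\beta_\alpha=0$. So $p=0$.

The remaining step is the first order argument of [5] and [14, Theorem 2.5]. The triple $(u,y,w)$ solves $(GD_2)$ with $p$ fixed at $0$. This problem has $C^1$ data on the closed convex set $\mathbb R^n\times\mathbb R^m_+\times C$. The Fritz John rule [1, Theorem 6.1.1] gives $\tau_0,\dots,\tau_r\ge0$ and $b\in\mathbb R^n$, not all zero, such that

$$\sum_{\alpha=0}^r\tau_\alpha\nabla\phi_\alpha+Hb=0,\qquad\tau_\alpha\phi_\alpha(u)=0\quad(\alpha\ge1),\qquad\tau_0u+b\in N_C(w),$$

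$$\tau_\alpha h_i(u)+b^T\nabla h_i\le0\quad(i\in I_\alpha,\ 0\le\alpha\le r),\quad\text{with equality if }y_i>0.$$

Here $N_C(w)$ is the normal cone. Multiplying the last relations by $y_i$ and summing over $I_\alpha$ gives $b^T\nabla\phi_\alpha=0$ for $\alpha\ge1$. Since $\nabla L(u)=0$, we also have

$$\sum_{\alpha\ge1}(\tau_\alpha-\tau_0)\nabla\phi_\alpha+Hb=0.$$

Thus $b^THb=0$, and $b=0$ because $H\succ0$. Independence of the gradients gives $\tau_\alpha=\tau_0>0$. It follows that $h_i(u)\le0$, $y_ih_i(u)=0$ and $w^Tu=s(u|C)$. So $u$ is feasible and $\theta(u)=\Psi(z)=v$. □

## 4 Stable Converse Duality

**Theorem 4.1 (Stable converse duality).** *Let $\mu>0$, and let $Z$ be a nonempty bounded set of feasible points of $(GD_2)$ with $\sup_Z\Psi=v_D$. Assume one of the following.*

(I) *(P) is convex, with a feasible point $\hat x$, and every $z\in Z$ satisfies (G) and (D1)–(D3).*

(II) *$S$ is nonempty and bounded, (G) holds at every feasible point of $(GD_2)$, and every $z\in Z$ satisfies (E).*

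*Then $v=v_D$, and in case (I) the problem (P) has exactly one optimal solution. Moreover, there is a constant $K$ such that*

$$\operatorname{dist}(u,S)+\|p\|\le K\,\bigl(v_D-\Psi(z)\bigr)^{1/4}\qquad\text{for all }z=(u,y,w,p)\in Z.\tag{4.1}$$

*Proof.* **Step 1: limits of maximizing sequences.** Let $z_k\in Z$ satisfy $\Psi(z_k)\to v_D$ and $z_k\to z^*=(x^*,y^*,w^*,p^*)$. Such sequences exist because $Z$ is bounded. By continuity, $z^*$ is optimal for $(GD_2)$. In case (II) it satisfies (E), so Theorem 3.2 applies.

In case (I), pass to a subsequence along which each block is either always null or never null, and always satisfies the same alternatives in (D1) and (D3). Then $z^*$ satisfies (D1)–(D3). By (D3), it has the same null blocks as the $z_k$.

We verify (W) at $z^*$. Take an admissible system at $z^*$ and a point $x$ satisfying the strict inequalities in (W). Evaluated at $z_k$, the left side of (2.1) tends to zero. By (D2), a correction by vectors $b_k\to0$ makes the system admissible at $z_k$ for large $k$. The strict inequalities persist. Applying (W) at $z_k$ and passing to the limit proves (W) at $z^*$. So Theorem 3.1 applies.

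In both cases,

$$p^*=0,\qquad x^*\in S,\qquad v=v_D,$$

and $S=\{x^*\}$ in case (I).

Suppose that (4.1) fails. Then there are $z_k\in Z$ with

$$\operatorname{dist}(u_k,S)+\|p_k\|>k\,\varepsilon_k^{1/4},\qquad\varepsilon_k=v-\Psi(z_k)\ge0.\tag{4.2}$$

The left side is bounded, so $\varepsilon_k\to0$. We may assume $z_k\to z^*$ as above. From now on we omit the index $k$, and $o(\cdot)$ and $O(\cdot)$ refer to $k\to\infty$.

In case (II) take $\hat x=x^*$. Conditions (D1)–(D3) then hold after decreasing $\mu$, and for large $k$ the functions $\phi_\alpha$, $\alpha\ge1$, are convex on a fixed ball about $x^*$. In both cases $H_\alpha\succeq0$ for all $\alpha\ge0$, by the hypotheses and Theorem 2.2(b).

**Step 2: an estimate for $\delta=x^*-u$.** For $\alpha\ge1$ we have $\phi_\alpha(x^*)\le0\le\phi_\alpha(u)$. Also $\phi_0(x^*)\le v\le\phi_0(u)+\varepsilon$. Taylor's formula gives

$$\delta^T\nabla\phi_\alpha+\tfrac12\delta^TH_\alpha\delta\le\varepsilon+o(\|\delta\|^2)\qquad(0\le\alpha\le r).\tag{4.3}$$

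Sum these inequalities, using $\sum\nabla\phi_\alpha=-Hp$ and $p^TH\delta\le\frac14\delta^TH\delta+p^THp$. We obtain

$$\delta^TH\delta\le O(\varepsilon+\|p\|^2)+o(\|\delta\|^2).$$

By (4.3), each number $\delta^T\nabla\phi_\alpha$ is at most $\varepsilon+o(\|\delta\|^2)$, while their sum is $-p^TH\delta=o(\|\delta\|)$. So each is $O(\varepsilon)+o(\|\delta\|)$ in absolute value. Condition (D2) now yields

$$\|\delta\|^2=O(\varepsilon+\|p\|^2).\tag{4.4}$$

**Step 3: an estimate for $p$.** For large $k$ we have $0\le p^T\nabla\phi_\alpha\le1$ for $\alpha\ge1$. Thus these $\beta_\alpha$ are nonnegative, and

$$-\beta_0=\sum_{\alpha\ge1}\beta_\alpha\ge p^T\Gamma p\ge\mu\|p\|^2.\tag{4.5}$$

By Taylor's formula there are numbers $\omega\ge0$, tending to zero, with

$$\phi_\alpha(u+p)\le J_\alpha(p)+\beta_\alpha+\omega\|p\|^2\qquad(0\le\alpha\le r).\tag{4.6}$$

Let $\lambda=c\|p\|^2$, where $c>0$ will be fixed below. Starting from the trivial system, rescale with $\sigma=2\lambda$ every block satisfying (D1)(a). The other blocks have $\beta_\alpha=0$. By (3.1), there is $K_1>0$, independent of $c$ and $k$, such that

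$$J_\alpha(q_\alpha)\ge J_\alpha(p)+2\lambda\beta_\alpha-K_1\lambda^2=b_\alpha+\lambda\beta_\alpha-\Delta\qquad(\alpha\ge1),\tag{4.7}$$

where

$$b_\alpha=J_\alpha(p)+\lambda\beta_\alpha+\lambda\omega\|p\|^2\ge0,\qquad\Delta=\lambda\|p\|^2(K_1c+\omega).$$

Define

$$x'=(1-\lambda)x^*+\lambda(u+p),\qquad x=(1-\Delta/\mu)\,x'+(\Delta/\mu)\,\hat x .$$

For $\alpha\ge1$ and large $k$, convexity and (4.6) give $\phi_\alpha(x')\le b_\alpha$, and hence

$$\phi_\alpha(x)\le b_\alpha+(\Delta/\mu)\,\phi_\alpha(\hat x).$$

Require $K_1c\le\mu/2$. If $H_\alpha\succeq\mu I$, then $\lambda\beta_\alpha\ge\lambda\mu\|p\|^2\ge\Delta$ for large $k$. If $\phi_\alpha(\hat x)\le-\mu$, then $\phi_\alpha(x)\le b_\alpha-\Delta$. In either case (4.7) gives $\phi_\alpha(x)\le J_\alpha(q_\alpha)$, and this is trivial for null blocks. By Theorem 2.2(a),

$$\Psi(z)\le\phi_0(x)\le\phi_0(x')+K_2\Delta.\tag{4.8}$$

Here $K_2$ is independent of $c$ and $k$, since the functions $\phi_0$ are uniformly Lipschitz on bounded sets.

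On the segment $[x^*,u+p]$ we have $\nabla^2\phi_0\succeq-o(1)I$, because $H_0\succeq0$ and both the segment and $u$ tend to $x^*$. By (4.4), the squared length of this segment is $O(\varepsilon+\|p\|^2)$. Using (4.5), (4.6) and $\phi_0(x^*)\le\Psi(z)+\varepsilon$, we get

$$\phi_0(x')\le(1-\lambda)(\Psi(z)+\varepsilon)+\lambda(\Psi(z)-\mu\|p\|^2)+\lambda\,o(\varepsilon+\|p\|^2).$$

Together with (4.8), this gives

$$\lambda\|p\|^2\bigl(\mu-K_1K_2c-o(1)\bigr)\le2\varepsilon .$$

Fix $c$ so that also $K_1K_2c\le\mu/2$. Then $\|p\|^4\le8\varepsilon/(\mu c)$ for large $k$. By (4.4), $\|\delta\|+\|p\|=O(\varepsilon^{1/4})$, which contradicts (4.2). □

**Theorem 4.2 (Exact exponent).** *Let $z^*=(x^*,y^*,w^*,0)$ be an optimal solution of $(GD_2)$ to which Theorem 3.1 or 3.2 applies, and suppose that it satisfies (E).*

(a) *If $r=n$, there is $K$ such that $\|u-x^*\|+\|p\|^2\le K(v-\Psi(z))$ for all dual feasible $z$ near $z^*$. The exponent $1$ for $\|u-x^*\|$ cannot be increased, even among points with $p=0$.*

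(b) *If $r<n$ and $f,g$ are $C^4$, there are a constant $K$ and dual feasible points $z_\tau\to z^*$, as $\tau\downarrow0$, which satisfy (E) with $\mu/2$ in place of $\mu$ and*

$$\operatorname{dist}(u_\tau,S)\ge\tau,\qquad\|p_\tau\|\ge\tau/2,\qquad v-\Psi(z_\tau)\le K\tau^4 .$$

*Thus, if (G) holds at the dual feasible points near $z^*$, the exponent $1/4$ in (4.1) cannot be increased for this problem.*

*Proof.* Primal and dual feasibility give $\phi_\alpha(x^*)=0$ for $\alpha\ge1$ at $z^*$. Also $\phi_0(x^*)=v$, $\nabla L(x^*)=0$, $H_0\succeq0$ and $H\succ0$ there. So $x^*$ is a strict local minimizer of $L$, and hence an isolated point of $S$.

(a) Let $z\to z^*$ through feasible points, put $\delta=u-x^*$, and use the functions associated with $z$. Local convexity gives

$$\delta^T\nabla\phi_\alpha\ge\phi_\alpha(u)-\phi_\alpha(x^*)\ge\tfrac12p^TH_\alpha p\qquad(\alpha\ge1).$$

The gradients stay near a basis, so $\sum_{\alpha\ge1}\delta^T\nabla\phi_\alpha\ge c(\|\delta\|+\|p\|^2)$ for some $c>0$. The estimate follows from

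$$v-\Psi(z)\ge\phi_0(x^*)-\phi_0(u)+\tfrac12p^TH_0p\ge\sum_{\alpha\ge1}\delta^T\nabla\phi_\alpha-o(\|\delta\|+\|p\|^2).$$

For the rest of the proof, $\phi_\alpha$, $L$, $A$ and $H$ refer to $z^*$. Put $L_t=\phi_0+\sum_{\alpha\ge1}t_\alpha\phi_\alpha$, which amounts to multiplying block $\alpha$ of $y^*$ by $t_\alpha$. Write $\mathbf 1=(1,\dots,1)^T$.

For sharpness in (a), take $u=x^*+\tau e$ with $A^Te=\mathbf 1$ and $\tau>0$ small. Solve $\nabla L_t(u)=0$ for $t$ near $\mathbf 1$, and take $p=0$. This gives dual feasible points with $v-\Psi=O(\tau)$.

(b) Choose a unit vector $e$ with $A^Te=0$. Changing its sign if necessary, assume $\nabla^3L(x^*)[e,e,e]\ge0$. For $(\tau,a,t)\in\mathbb R\times\mathbb R^r\times\mathbb R^r$ near $(0,0,\mathbf 1)$ set

$$u=x^*+\tau e+Aa,\qquad p=-\nabla^2L_t(u)^{-1}\nabla L_t(u).$$

The map $p$ is $C^2$, with linear part $-\tau e-Aa-H^{-1}A(t-\mathbf 1)$. Consider the $2r$ equations

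$$\phi_\alpha(u)-\tfrac12p^T\nabla^2\phi_\alpha(u)p=0,\qquad p^T\nabla\phi_\alpha(u)=0\qquad(1\le\alpha\le r).\tag{4.9}$$

Their linear parts are $A^TAa$ and $-A^TAa-A^TH^{-1}A(t-\mathbf 1)$. These do not involve $\tau$, and they are nonsingular in $(a,t)$. The implicit function theorem gives solutions with $a=O(\tau^2)$ and $t-\mathbf 1=O(\tau^2)$. Hence

$$\|u-x^*\|\ge\tau,\qquad p=-\tau e+O(\tau^2),\qquad u+p-x^*=O(\tau^2).$$

For small $\tau>0$, the resulting point $z_\tau$ is dual feasible and satisfies (E) with $\mu/2$. Since $x^*$ is isolated in $S$, we have $\operatorname{dist}(u,S)=\|u-x^*\|$.

Let $Q$ be the quadratic Taylor polynomial of $L_t$ at $u$. It is stationary at $u+p$, so (4.9) gives $\Psi(z_\tau)=Q(u+p)=Q(x^*)+O(\tau^4)$. On the other hand,

$$v=L_t(x^*)=Q(x^*)-\tfrac16\tau^3\,\nabla^3L(x^*)[e,e,e]+O(\tau^4).$$

By the choice of sign, $v-\Psi(z_\tau)\le K\tau^4$. □

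## 5 Special Cases and Some Remarks

If $B\succeq0$ and $C=\{Bw:w^TBw\le1\}$, then $s(x|C)=(x^TBx)^{1/2}$. Our results therefore apply to the problem treated in [16, 17]. The choice $C=\{0\}$ gives differentiable programs.

In our notation, [14, Theorem 3.4] asserts that the component $u$ of a dual optimal solution solves (P), under generalized convexity and the following conditions.

**(B1)** For each $\alpha\ge1$, either (a) $H_\alpha\prec0$ and $p^T\nabla\phi_\alpha\le0$, or (b) $H_\alpha\succ0$ and $p^T\nabla\phi_\alpha\ge0$.

**(B2)** The rows of $H_0,\dots,H_r$ are linearly independent.

**(B3)** The vectors $\nabla\phi_1,\dots,\nabla\phi_r$ are linearly independent.

Condition (B2) concerns $(r+1)n$ vectors of $\mathbb R^n$, so it forces $r=0$. For $r=0$ take $n=m=1$, $f(x)=x^2/2$, $g\equiv1$ and $C=\{0\}$. Convex quadratic data always satisfy (G), with $F(x,u;a)=a^T(x-u)$ and all $\rho_\alpha=0$. Every point $(u,0,0,-u)$ is dual optimal and satisfies (B1)–(B3), although only $u=0$ solves (P).

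For consistent convex programs with $r\ge1$, Theorem 3.1 shows that under (G) both (B2) and (B3) can be deleted. Alternative (B1)(a) cannot occur for such programs. For nonconvex programs, Theorem 3.2 deletes (B2) under (B1)(b), (B3), condition (G) at all dual feasible points, and the assumption that $S$ is nonempty and bounded. We make no claim for other nonconvex programs.

**Example 5.1.** Minimize $x_1$ subject to $\frac12(1-x_1^2-x_2^2)\ge0$, with $C=\{0\}$ and $I_1=\{1\}$. The solution is $(-1,0)$, and $v=v_D=-1$. The points

$$u=(-\cosh\tau,\ b),\qquad p=(-\sinh\tau,\ -b),\qquad y=\exp(-\tau)$$

are dual feasible, with

$$v-\Psi=\cosh\tau-1,\qquad p^T\nabla\phi_1=y(\sinh\tau\cosh\tau-b^2).$$

For $b=\sqrt\tau$ the sign condition holds, and the error is of exact order $(v-\Psi)^{1/4}$ as $\tau\downarrow0$. For $\tau=0$ and $b\ne0$ the point is dual optimal while $u$ is infeasible. So the sign condition cannot be omitted.

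**Example 5.2.** In Example 5.1 add a variable $x_3$, change the objective to $x_1+x_3$, and add $x_3\ge0$ as a second block. Extend the points above by $u_3=p_3=0$ and $y_2=1$. Those with $0\le b^2\le\tau\le1$ form a set $Z$ satisfying assumption (I), with $\hat x=(0,0,1)$ and a suitable $\mu$. The matrices $H_0$, $H_1$, $H_2$ and $H$ are singular at every point.

Finally, Theorem 2.4 fails for the first order dual, in which $p$ is fixed at $0$. For the problem of minimizing $x_2^2$ subject to $x_2-1-\exp(x_1)\ge0$, we have $v=v_0=1$. First order feasibility forces $y=0$ and $u_2=0$, so the first order dual has value $0$.
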